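# An individual ergodic theorem for nonexpansive mappings and the hybrid iterative method without common solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceng, Guu and Yao (Fixed Point Theory Appl 2012:92) proved strong convergence of a hybrid method for a generalized mixed equilibrium problem and finitely many fixed point problems, assuming a common solution and slowly varying inner parameters. In this paper, we describe such iterations when no common solution is assumed and the parameters form a stationary ergodic sequence. Our main result covers every stationary ergodic sequence of nonexpansive self-mappings of a closed convex subset of a separable Hilbert space, without independence, compactness or moment assumptions. Either almost surely every orbit tends to infinity along a set of times of density one, or a stationary orbit exists and almost surely every orbit has a limit distribution for the weak topology. In the second case we also obtain a random version of Opial's theorem for uniformly averaged mappings. For a single nonexpansive mapping with a fixed point, we show that Baillon's ergodic theorem holds along polynomial sequences and along the primes.

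**AMS subject classifications:** 47H25; 47H09; 37A30; 47J25.

**Keywords:** Nonexpansive mapping, nonlinear ergodic theorem, stationary sequence, generalized mixed equilibrium problem, hybrid iterative method.

## 1 Introduction

Equilibrium and feasibility problems are commonly solved by composing nonexpansive mappings, one for each part of the problem. Most convergence theorems for these methods assume that all parts have a solution in common. With measured or sampled data this can fail, and one would still like to know what the iterates do.

Throughout, $H$ is a separable real Hilbert space, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. A sequence converges *in density* if it converges along a set of indices of asymptotic density one.

Let $C\subset H$ be nonempty, closed and convex. The generalized mixed equilibrium problem [1,2] asks for $\bar x\in C$ with
$$\Theta(\bar x,y)+\varphi(y)-\varphi(\bar x)+\langle A\bar x,y-\bar x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
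Its solution set is denoted by $GMEP$. We keep the hypotheses of [3]. The function $\varphi:C\to\mathbf R$ is convex and lower semicontinuous. The mapping $A:H\to H$ satisfies $\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|^2$ with $\delta>0$. The bifunction $\Theta:C\times C\to\mathbf R$ vanishes on the diagonal, satisfies $\Theta(x,y)+\Theta(y,x)\le0$, is weakly upper semicontinuous in $x$, and is convex and lower semicontinuous in $y$. Finally, either $C$ is bounded, or for all $x\in H$ and $r>0$ there is $y\in C$ such that
$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle<0$$
for all $z\in C$ outside a bounded set.

### 1.1 The W-mappings

Given nonexpansive $S_1,\dots,S_N:H\to H$ and weights $\lambda_{n,i}\in[0,1]$, the construction of Atsushiba and Takahashi [4] is
$$U_{n,0}=I,\qquad U_{n,i}=\lambda_{n,i}S_iU_{n,i-1}+(1-\lambda_{n,i})I,\qquad W_n=U_{n,N}.$$
Each $W_n$ is nonexpansive.

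### 1.2 Theorem CGY

Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $f:H\to H$ be $\rho$-Lipschitzian. Let $\gamma\ge0$, $0<\mu<2\eta/\kappa^2$ and $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Building on [5,6], Ceng, Guu and Yao considered the scheme
$$\begin{cases}\Theta(u_n,y)+\varphi(y)-\varphi(u_n)+\langle Ax_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)W_nu_n,\end{cases}\tag{1.2}$$
where $u_n\in C$. Their result [3, Theorem 3.1] assumes that $\bigcap_i\mathrm{Fix}(S_i)\cap GMEP\ne\emptyset$, that $\gamma\rho<\tau$, and that $\alpha_n\in(0,1)$ satisfies $\alpha_n\to0$ and $\sum\alpha_n=\infty$. It also assumes that $\beta_n$, $\lambda_{n,i}$ and $r_n/(2\delta)$ stay in a compact subset of $(0,1)$, and that the increments of $r_n$ and $\lambda_{n,i}$ tend to zero. The conclusion is strong convergence to a common solution.

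### 1.3 Nonlinear ergodic theorems

Let $T$ be nonexpansive and have a fixed point. Opial [7] proved that $T^nx$ converges weakly if $T^{n+1}x-T^nx\to0$. Strong convergence can fail [8,9]. Without Opial's condition, Baillon [10] proved weak convergence of $\frac1n\sum_{k<n}T^kx$, and this was extended to strongly regular summation methods [11–13].

Baillon's theorem gives the mean of an orbit but not its distribution. The distribution is understood for relatively compact orbits, which are asymptotically almost periodic (cf. [14]), and for linear $T$, through the Jacobs–de Leeuw–Glicksberg decomposition [15]. In general, bounded orbits are only relatively weakly compact, and $T$ is not weakly continuous.

For random mappings, ergodic theorems are known in the linear case [16] and under contraction on average [17]; see also [18] on the existence of invariant structures. Karlsson and Margulis [19] treat escape at linear speed. For random translations of Euclidean space, tightness implies the existence of a stationary orbit [20]. The closest work that we know is by Hermer, Luke and Sturm [21]. For independent, identically distributed nonexpansive mappings of Euclidean space admitting an invariant law, they prove Cesàro convergence of the laws of the iterates, and convergence of the laws for uniformly averaged mappings.

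### 1.4 Our stationary model

We study
$$x_{n+1}=T_nx_n,\quad\forall n\ge0,\tag{1.3}$$
where $\{T_n\}$ is a stationary ergodic sequence of nonexpansive self-mappings of a closed convex subset of $H$. Our results go beyond those above in the following respects.

(i) Unless the orbits tend to infinity in density, almost surely every orbit has a limit distribution for the weak topology (Theorem 3.1). We know of no earlier proof of this even for one mapping.

(ii) In the same case, Opial's theorem holds in probability for uniformly averaged mappings, with a stationary orbit in place of a fixed point. Convergence in law extends to infinite dimension, for the weak topology, and to all mixing sequences (Theorem 3.2).

(iii) For one mapping with a fixed point, weak convergence along subsequences is controlled by a spectral measure. This gives Baillon's theorem along polynomials and primes (Theorem 3.3). Averaging along the squares or the primes is not a strongly regular method.

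(iv) The results apply to (1.2) with stationary ergodic parameters, without a common solution or slow variation, and including the critical value $\gamma\rho=\tau$ (Theorem 3.4). This regime differs from that of Theorem CGY, and our conclusions concern the weak topology.

## 2 Preliminaries

Let $D\subset H$ be nonempty, closed and convex, with the norm topology. Let $\mathcal B_w$ be the set of bounded, weakly sequentially continuous real functions on $D$.

The set $\mathcal N$ of nonexpansive self-mappings of $D$ is Polish under pointwise convergence, since restriction to a countable dense set identifies it with a closed subset of $D^{\mathbf N}$. The evaluation $(T,x)\mapsto Tx$ is continuous.

Every stationary ergodic sequence in $\mathcal N$ has a two-sided ergodic extension. We therefore work on $\Omega=\mathcal N^{\mathbf Z}$, with the shift $\theta$ and an ergodic invariant probability $\mathbb P$. For $\omega=(T_n)$ put
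$$T_\omega=T_0,\qquad T^n_\omega=T_{n-1}\cdots T_0,\qquad R(\omega,x)=(\theta\omega,T_\omega x).$$
Let $\mathcal I$ be the set of $R$-invariant Borel probabilities on $\Omega\times D$ with first marginal $\mathbb P$. A *stationary orbit* is a Borel map $\xi:\Omega\to D$ with $T_\omega\xi(\omega)=\xi(\theta\omega)$ almost surely (a.s.). The law of $(\omega,\xi(\omega))$ then belongs to $\mathcal I$.

The *empirical measures* of $\{y_k\}$ are $\frac1n\sum_{k<n}\delta_{y_k}$. Convergence of probability measures is always tested on bounded continuous functions. For disintegration, measurable selection and Lusin's theorem we refer to [22].

**Lemma 2.1** (See [23, Chapter 11]). On a complete separable metric space, a set of probability measures is relatively compact if and only if it is tight. The bounded Lipschitz metric on probability measures is complete and metrizes their convergence.

**Lemma 2.2** (Birkhoff; see [15]). The empirical measures of a stationary sequence in a Polish space converge a.s. to a probability measure. For an ergodic sequence, the limit is the law of one term.

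**Lemma 2.3** (Koopman–von Neumann; see [15]). If countably many bounded nonnegative sequences have Cesàro means tending to zero, then they all tend to zero along one set of density one.

**Lemma 2.4** (See [24,25]). Under the hypotheses of Section 1, for $r>0$ and $x\in H$ there is a unique $z=J_rx\in C$ with
$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
The mapping $J_r$ is nonexpansive, and $\|J_sx-J_tx\|\le\frac{|s-t|}s\|J_sx-x\|$.

The next two facts are elementary. For the first, compare the expectations of $\arctan X$ and $\arctan X'$.

**Lemma 2.5.** If $[0,\infty]$-valued random variables $X'\le X$ have the same law, then $X'=X$ a.s.

**Lemma 2.6.** If $y_n\rightharpoonup y$, then $\limsup\|y_n-y'\|^2=\limsup\|y_n-y\|^2+\|y-y'\|^2$ for every $y'\in H$.

To record the norm that is lost in a weak limit, we use a version of the metric compactification of a Hilbert space (cf. [26]). Give
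$$Z=\{(w,s)\in D\times[0,\infty):\|w\|^2\le s\}$$
the product of the weak and the usual topology. The sets $\{s\le c\}$ are compact and metrizable, so the one-point compactification $Z^*=Z\cup\{\infty\}$ is compact and metrizable. For $z=(w,s)$ and $x,y\in D$, put
$$\iota x=(x,\|x\|^2),\qquad\Delta(z)=s-\|w\|^2,$$
$$q(z,y)=s-2\langle w,y\rangle+\|y\|^2=\|w-y\|^2+\Delta(z).\tag{2.1}$$
Set $\Delta(\infty)=q(\infty,y)=\infty$. Then $q(\iota x,y)=\|x-y\|^2$, and $q:Z^*\times D\to[0,\infty]$ is continuous. Continuity at $\infty$ follows from $q(z,y)\ge(\sqrt s-\|y\|)^2$. Since $H$ is separable, $z\mapsto w$ is Borel for the norm topology.

The following is a version of Browder's demiclosedness principle [27] for measures.

**Proposition 2.1.** Suppose that the empirical measures of $\{\theta^k\omega\}$ converge to $\mathbb P$. Let $y_j\in D$ and $n_j\to\infty$, and suppose that
$$\frac1{n_j}\sum_{k<n_j}\delta_{(\theta^k\omega,\ \iota T^k_\omega y_j)}\to\Lambda\quad\text{on }\Omega\times Z^*.$$
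If $c=\Lambda(\Omega\times Z)>0$, then the image of $c^{-1}\Lambda|_{\Omega\times Z}$ under $(\omega',(w,s))\mapsto(\omega',w)$ belongs to $\mathcal I$.

**Proof.** The corresponding measures of the triples $(\theta^k\omega,\iota T^k_\omega y_j,\iota T^{k+1}_\omega y_j)$ are tight. Along a subsequence they converge to the law of a random triple $(\omega',z,z')$. Shifting $k$ by one changes only two terms of each sum, so $(\omega',z)$ and $(\theta\omega',z')$ both have law $\Lambda$.

The condition
$$q(z',T_{\omega'}y)\le q(z,y),\quad\forall y\in D,$$
defines a closed set, which contains all the triples by nonexpansivity. Hence it holds a.s. If $z=(w,s)\in Z$, it forces $z'=(w',s')\in Z$, and the choice $y=w$ gives
$$\|w'-T_{\omega'}w\|^2+\Delta(z')\le\Delta(z).\tag{2.2}$$
Thus $\Delta(z')\le\Delta(z)$ a.s., and equality holds by Lemma 2.5. Consequently $z\in Z$ if and only if $z'\in Z$, and in that event $w'=T_{\omega'}w$ by (2.2).

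The image measure is therefore $R$-invariant. Its first marginal is $\theta$-invariant and at most $c^{-1}\mathbb P$, so it equals $\mathbb P$ by ergodicity. □

**Proposition 2.2.** Suppose that $\mathcal I\ne\emptyset$. There is $m\in\mathcal I$, with conditional measures $m_\omega$ and supports $M_\omega=\operatorname{supp}m_\omega$, such that:

(i) every $\nu\in\mathcal I$ is concentrated on $\{(\omega,x):x\in M_\omega\}$;

(ii) almost surely, $M_\omega$ is convex and $T_\omega$ maps it isometrically onto $M_{\theta\omega}$, preserving midpoints.

Moreover, a stationary orbit exists.

**Proof.** Let $\{O_j\}$ be a countable base of $D$. Since $\mathcal I$ is closed under countable convex combinations, a single $m\in\mathcal I$ attains all the suprema
$$\sup_{\nu\in\mathcal I}\mathbb P\{\omega:\nu_\omega(O_j)>0\},\qquad j\ge1.$$
Comparing $m$ with $(m+\nu)/2$, we see that a.s. $\nu_\omega(O_j)>0$ implies $m_\omega(O_j)>0$. This proves (i).

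Since $\theta$ is invertible, invariance of $m$ means that $(T_\omega)_*m_\omega=m_{\theta\omega}$ a.s. Hence the probability $\mathbb P(d\omega)m_\omega(dx)m_\omega(dy)$ is invariant under
$$(\omega,x,y)\mapsto(\theta\omega,T_\omega x,T_\omega y).$$
Lemma 2.5 gives $\|T_\omega x-T_\omega y\|=\|x-y\|$ almost everywhere. By continuity, $T_\omega$ is a.s. isometric on $M_\omega$. The image $T_\omega M_\omega$ is then closed, so it equals the support $M_{\theta\omega}$.

A nonexpansive mapping that preserves the distance between two points sends their midpoint to the midpoint of their images. Thus the law of $(\omega,(x+y)/2)$ belongs to $\mathcal I$. By (i) and continuity, the closed set $M_\omega$ a.s. contains the midpoint of any two of its points. This proves (ii).

Finally, put $G(x)=\sqrt{1+\|x\|^2}$ and
$$\Phi_\omega(y)=\int\big(G(y-x)-G(x)\big)\,m_\omega(dx).$$
The integrand has absolute value at most $\|y\|$, and $\Phi_\omega$ is Lipschitzian and strictly convex. If the ball $\{\|x\|\le t\}$ has $m_\omega$-measure at least $3/4$, then
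$$\Phi_\omega(y)\ge\tfrac34(\|y\|-2t-1)-\tfrac14\|y\|$$
for large $\|y\|$. So $\Phi_\omega$ has a unique minimizer $\xi(\omega)$ on $M_\omega$.

On a Borel set of full measure, the graph of $\xi$ is given by the Borel conditions $\operatorname{dist}(y,M_\omega)=0$ and $m_\omega\{\Phi_\omega<\Phi_\omega(y)\}=0$. Hence $\xi$ is Borel there, and we extend it by a constant. By (ii), $\Phi_{\theta\omega}(T_\omega y)-\Phi_\omega(y)$ does not depend on $y\in M_\omega$. Therefore $T_\omega\xi(\omega)=\xi(\theta\omega)$ a.s. □

## 3 Iterative scheme and ergodic convergence

In this section, we first prove the ergodic theorem for (1.3). We then sharpen it for averaged mappings and for a single mapping, and apply it to (1.2).

**Theorem 3.1.** Let $D$ be a nonempty closed convex subset of a separable real Hilbert space, and let $\{T_n\}$ be a stationary ergodic sequence of nonexpansive self-mappings of $D$. Exactly one of the following holds:

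(a) almost surely, $\|T^n_\omega x\|\to\infty$ in density for every $x\in D$;

(b) a stationary orbit exists.

In case (b), there are nonempty closed convex sets $M_\omega\subset D$ and a $\theta$-invariant set $\Omega_0$ of probability one such that, for every $\omega\in\Omega_0$:

(i) $T_\omega$ maps $M_\omega$ isometrically onto $M_{\theta\omega}$;

(ii) for every $a\in M_\omega$, the empirical measures of $\{T^k_\omega a\}$ converge, for the norm topology of $D$, to a probability $\nu^{\omega,a}$;

(iii) for every $x\in D$ there is exactly one $a\in M_\omega$ such that
$$T^n_\omega x-T^n_\omega a\rightharpoonup0\quad\text{in density};$$

(iv) for these $x$ and $a$,
$$\lim_{n\to\infty}\frac1n\sum_{k<n}g(T^k_\omega x)=\int g\,d\nu^{\omega,a},\quad\forall g\in\mathcal B_w.$$

If some stationary orbit satisfies $\mathbb E\|\xi\|<\infty$, as happens whenever $D$ is bounded, then almost surely $\frac1n\sum_{k<n}T^k_\omega x$ converges weakly for every $x\in D$.

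**Proof.** First we establish the alternative. Suppose that $\mathcal I=\emptyset$. By Lemma 2.2 and Proposition 2.1, for almost every $\omega$ and every $x$, all cluster points of the empirical measures of $(\theta^k\omega,\iota T^k_\omega x)$ are concentrated on $\Omega\times\{\infty\}$. These measures are tight, so
$$\frac1n\sum_{k<n}(1+\|T^k_\omega x\|^2)^{-1}\to0.$$
Lemma 2.3 gives (a).

If $\mathcal I\ne\emptyset$, Proposition 2.2 gives (b). A stationary orbit satisfies
$$\|T^k_\omega x-\xi(\theta^k\omega)\|\le\|x-\xi(\omega)\|,\tag{3.1}$$
and $\xi(\theta^k\omega)$ a.s. visits some ball with positive density. So (b) excludes (a).

From now on assume (b), and take $m$ and $M_\omega$ from Proposition 2.2. This gives (i) a.s.

Next, we prove (ii). Apply Lemma 2.2 to the sequence $T^k_\omega a$, which is stationary under $m$. For almost every $\omega$, its empirical measures converge for $m_\omega$-almost every $a$, and hence for a dense set of $a\in M_\omega$. The $n$th empirical measures for two starting points $a,a'$ are within $\|a-a'\|$ in the bounded Lipschitz metric. They therefore form a Cauchy sequence for every $a\in M_\omega$, and Lemma 2.1 gives (ii).

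Choose Borel maps $p_j$ such that $\{p_j(\omega):j\ge1\}$ is a dense subset of $M_\omega$, and write $p=(p_j)_j$. By Lemma 2.2, the empirical measures of $(\theta^k\omega,p(\theta^k\omega))$ converge a.s. to the law of $(\omega,p(\omega))$. Let $\Omega_0$ be a $\theta$-invariant Borel set of probability one on which this, (ii) and Proposition 2.2(ii) hold.

Now we prove (iii). Fix $\omega\in\Omega_0$ and $x\in D$, and put $x_k=T^k_\omega x$. For $y\in M_\omega$ define
$$\ell(y)=\lim_k\|x_k-T^k_\omega y\|^2=\inf_k\|x_k-T^k_\omega y\|^2.$$
This function is continuous. Since $T^k_\omega$ preserves distances and midpoints on $M_\omega$,
$$\ell\Big(\frac{y+y'}2\Big)=\frac{\ell(y)+\ell(y')}2-\frac{\|y-y'\|^2}4.$$
Minimizing sequences are thus Cauchy, and $\ell$ has a unique minimizer $a$. Put $a_k=T^k_\omega a$. As $T^k_\omega M_\omega=M_{\theta^k\omega}$, we have
$$\|x_k-a_k\|^2\to\ell(a),\qquad\|x_k-p_j(\theta^k\omega)\|^2\ge\ell(a),\quad\forall j,k.\tag{3.2}$$

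The empirical measures of
$$(\theta^k\omega,\ p(\theta^k\omega),\ a_k,\ \iota x_k)\in\Omega\times D^{\mathbf N}\times D\times Z^*$$
are tight, because their marginals are. Let $(\omega',p',a',z)$ have the law of any cluster point. By the choice of $\Omega_0$, $p'=p(\omega')$ a.s. From (3.2) and the continuity of $q$ we get, almost surely,
$$q(z,a')=\ell(a),\qquad q(z,y)\ge\ell(a),\quad\forall y\in M_{\omega'}.\tag{3.3}$$
In particular, $z=(w,s)\in Z$. Propositions 2.1 and 2.2(i) show that $w\in M_{\omega'}$ a.s. We may therefore take $y=w$ in (3.3), and (2.1) gives
$$\Delta(z)\ge\ell(a)=\|w-a'\|^2+\Delta(z).$$
Hence $w=a'$ a.s.

Let $h\in H$. The function $\min\{|\langle w-a',h\rangle|,\|x-a\|\|h\|\}$, extended by zero at $z=\infty$, is bounded. It is continuous on the open set $\{z\in Z\}$, which has full measure for every cluster point. Since $\|x_k-a_k\|\le\|x-a\|$, it follows that
$$\frac1n\sum_{k<n}|\langle x_k-a_k,h\rangle|\to0.$$
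Lemma 2.3, applied to an orthonormal basis, gives a set $J$ of density one along which $x_k-a_k\rightharpoonup0$.

Suppose that $b\in M_\omega$ has the same property, and put $b_k=T^k_\omega b$. By (ii) and tightness, $(a_k,b_k)$ visits a compact set with positive lower density. Along some subsequence, $a_k-b_k$ therefore converges in norm and tends weakly to zero. Since $\|a_k-b_k\|=\|a-b\|$, we get $a=b$.

Next, we prove (iv). Given $\varepsilon>0$, choose a compact $Q\subset D$ such that $\{k:a_k\notin Q\}$ has upper density at most $\varepsilon$. Every infinite set of indices $k\in J$ with $a_k\in Q$ contains a subsequence on which $a_k$ converges strongly and $x_k$ converges weakly to the same point. Hence $g(x_k)-g(a_k)\to0$ along these indices. Since $g$ is bounded and $\varepsilon$ is arbitrary, (iv) follows from (ii).

Finally, suppose that $\mathbb E\|\xi\|<\infty$. Restrict $\Omega_0$ so that (3.1) holds and Birkhoff's theorem holds for all the functions $(\|\xi\|-j)^+$, $j=0,1,\dots$. The means of $x_k$ are then bounded. For $\|h\|=1$, truncating $\langle\cdot,h\rangle$ at $\pm(j+\|x-\xi(\omega)\|)$ gives a function in $\mathcal B_w$. By (3.1), the truncation changes the averages by at most $\mathbb E(\|\xi\|-j)^++o(1)$. Letting $j\to\infty$ and using (iv), we obtain weak convergence of the means. □

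**Remark 3.1.**

(i) The point $a$ is an asymptotic center in the sense of Edelstein [28], taken among the orbits in $M_\omega$. That nonexpansive dynamics is isometric on its recurrent part is a classical idea (cf. [14]). The new ingredient is Proposition 2.1, which places the weak limits in $M_\omega$ although the mappings are not weakly continuous.

(ii) For bounded $D$ we also get a nonlinear Wiener–Wintner theorem: almost surely, $\frac1n\sum_{k<n}e^{ikt}\langle T^k_\omega x,h\rangle$ converges for all $t\in\mathbf R$, $x\in D$ and $h\in H$. Indeed, the classical theorem [29], applied to $(R,m)$, gives this for all $t$, all $h$ in a fixed basis, and a dense set of starting points in $M_\omega$. Approximation and Theorem 3.1(iii) give the rest.

We call $\{T_n\}$ *uniformly averaged* if, for some $\beta\in(0,1)$, the mapping $(T_\omega-\beta I)/(1-\beta)$ is a.s. nonexpansive. With $c_0=\beta/(1-\beta)$, this gives
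$$\|T_\omega x-T_\omega y\|^2+c_0\|(x-y)-(T_\omega x-T_\omega y)\|^2\le\|x-y\|^2.\tag{3.4}$$

**Theorem 3.2.** In the setting of Theorem 3.1, suppose that $\{T_n\}$ is uniformly averaged and has a stationary orbit $\xi$. Then $M_\omega=\xi(\omega)+K$ a.s., for a nonrandom closed convex set $K$. Write the point $a$ of Theorem 3.1(iii) as $\xi(\omega)+v(\omega,x)$.

(i) For every $\varepsilon>0$ there is $\Gamma\subset\Omega$ with $\mathbb P(\Gamma)>1-\varepsilon$ such that, almost surely and for every $x\in D$,
$$T^n_\omega x-\xi(\theta^n\omega)\rightharpoonup v(\omega,x)\quad\text{as }n\to\infty\text{ with }\theta^n\omega\in\Gamma.$$

(ii) For all $x\in D$ and $h\in H$, $\langle T^n_\omega x-\xi(\theta^n\omega)-v(\omega,x),h\rangle\to0$ in probability.

(iii) If $\mathbb P$ is mixing, then for all $x\in D$ and $g\in\mathcal B_w$,
$$\mathbb E\,g(T^n_\omega x)\to\iint g\big(\xi(\omega')+v(\omega,x)\big)\,\mathbb P(d\omega')\,\mathbb P(d\omega).$$

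**Proof.** Let $P_D$ be the metric projection onto $D$. For $u\in H$ put
$$\psi(\omega,u)=\min\big\{1,\ \operatorname{dist}(\xi(\omega)+u,D)+\|T_\omega P_D(\xi(\omega)+u)-\xi(\theta\omega)-u\|\big\},$$
and let $K=\{u:\mathbb E\psi(\cdot,u)=0\}$. The function $\psi$ is $3$-Lipschitzian in $u$. By separability, Birkhoff's theorem holds a.s. for all $\psi(\cdot,u)$ simultaneously. Hence, almost surely,
$$\psi(\theta^k\omega,u)=0\ \text{ for all }k\ge0\quad\Longrightarrow\quad u\in K.\tag{3.5}$$

For $u\in K$, the map $\xi+u$ agrees a.s. with a stationary orbit. Proposition 2.2(i) and separability give $\xi(\omega)+K\subset M_\omega$ a.s. In particular, $\xi(\omega)\in M_\omega$.

Conversely, let $b\in M_\omega$. The vectors $T^k_\omega b-\xi(\theta^k\omega)$ have constant norm, so they are constant by (3.4). By (3.5), their common value lies in $K$. Thus $M_\omega=\xi(\omega)+K$ a.s., and the orbit of $\xi(\omega)+u$ is $\xi(\theta^k\omega)+u$ for every $u\in K$. Let $\Omega_1\subset\Omega_0$ be an invariant Borel set of probability one on which all these statements hold.

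Next, we prove (i). By Lusin's theorem, there is a compact $\Gamma\subset\Omega_1$ with $\mathbb P(\Gamma)>1-\varepsilon$ on which all $\xi\circ\theta^k$, $k\ge0$, are continuous. Fix $\omega\in\Omega_1$ and $x\in D$, and put
$$x_n=T^n_\omega x,\qquad d_n=x_n-\xi(\theta^n\omega),\qquad v=v(\omega,x).$$
By (3.4), $\|d_n\|$ converges and $d_{n+1}-d_n\to0$. For $u'\in K$, the norm $\|d_n-u'\|$ is nonincreasing, so $\langle d_n,u'\rangle$ converges. Since $d_n\rightharpoonup v$ in density,
$$\langle d_n,u'\rangle\to\langle v,u'\rangle,\quad\forall u'\in K.\tag{3.6}$$

Take a subsequence along which $\theta^n\omega\in\Gamma$, $\theta^n\omega\to\omega'\in\Gamma$ and $d_n\rightharpoonup u$. It suffices to show that $u=v$. Put $y_k=\xi(\theta^k\omega')+u$. For each $k\ge0$, along this subsequence,
$$(x_{n+k}-y_k)-(d_n-u)\to0.$$
Thus $x_{n+k}\rightharpoonup y_k\in D$, and $\lim\|x_{n+k}-y_k\|$ exists and does not depend on $k$. Also $T_{\theta^{n+k}\omega}y_k\to T_{\theta^k\omega'}y_k$. Therefore
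$$\limsup\|x_{n+k+1}-T_{\theta^k\omega'}y_k\|\le\lim\|x_{n+k}-y_k\|=\lim\|x_{n+k+1}-y_{k+1}\|.$$
Lemma 2.6 gives $T_{\theta^k\omega'}y_k=y_{k+1}$. By (3.5) at $\omega'$, we have $u\in K$. Taking $u'=u$ and $u'=v$ in (3.6), we get $\|u-v\|^2=0$.

The map $v(\cdot,x)$ is measurable, being the weak limit of the means of $d_n$. Since $\mathbb P\{\theta^n\omega\notin\Gamma\}<\varepsilon$ for every $n$, (ii) follows from (i).

As $\xi(\Gamma)$ is compact, (i) also shows that $g(x_n)-g(\xi(\theta^n\omega)+v)\to0$ in probability. If $\mathbb P$ is mixing, the joint law of $(\xi\circ\theta^n,v)$ converges to the product of its marginals. This proves (iii). □

**Remark 3.2.** The exceptional times cannot be removed, even for projections with a common fixed point. The example uses slow turning, as in [8,9].

Let $e_0,e_1,\dots$ be orthonormal. For $i\ne j$ and $L\ge2$, project successively onto the half-spaces
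$$\{y:\langle y,\ e_j\cos t_l-e_i\sin t_l\rangle\ge0\},\qquad t_l=\frac{l\pi}{2L},\quad l=1,\dots,L.$$
For $c>0$, this takes $ce_i$ to $c\cos^L(\pi/(2L))e_j$ and fixes $ce_{i'}$ for every $i'\ne i$. Let a block of type $k\ge1$ do this first for $(i,j)=(k,0)$ and then for $(0,k+1)$, with $L=2^k$.

Concatenate independent blocks, choosing type $k$ with probability $3\cdot4^{-k}$. The mean length is finite, so the concatenation has a stationary ergodic version, and $\xi\equiv0$ is a stationary orbit. With positive probability a block begins at time $0$. The orbit of $e_1$ then a.s. passes through positive multiples of $e_1,e_0,e_2,e_0,e_3,\dots$. Its norm stays above $\prod_k\cos^{2^{k+1}}(\pi/2^{k+1})>0$, so it does not converge weakly.

For a single mapping, the exceptional times can be located. For a finite measure $\sigma$ on $\mathbf R/2\pi\mathbf Z$, write $\hat\sigma(k)=\int e^{ikt}d\sigma(t)$.

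**Theorem 3.3.** Let $D$ be as in Theorem 3.1, let $T:D\to D$ be nonexpansive with a fixed point, and let $x\in D$.

(i) There are a point $a\in D$ with almost periodic orbit and a finite nonnegative measure $\sigma$ without atoms such that
$$T^{n_j}x-T^{n_j}a\rightharpoonup0$$
whenever $n_j\to\infty$ and $\hat\sigma(n_j+k)\to0$ for every $k\in\mathbf Z$.

(ii) Let $k_n\to\infty$ be nonnegative integers. Suppose that $\frac1n\sum_{j<n}e^{ik_jt}$ converges for every $t$, with limit zero outside a countable set. Then $\frac1n\sum_{j<n}g(T^{k_j}x)$ converges for every $g\in\mathcal B_w$, and $\frac1n\sum_{j<n}T^{k_j}x$ converges weakly.

In particular, (ii) holds for the primes and for the values of any nonconstant integer polynomial that is nonnegative on the nonnegative integers.

**Proof.** We may assume that $T0=0$. Apply Theorem 3.1 to the constant sequence, obtaining $M$ and $a\in M$. By Proposition 2.2(i), $0\in M$. The surjective isometry $T|_M$ therefore preserves inner products and extends to an orthogonal operator $V$ on $E=\overline{\operatorname{span}}\,M$.

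First we show that $\{V^ny:n\in\mathbf Z\}$ is relatively compact for every $y\in M$. Let $\varepsilon>0$. By Theorem 3.1(ii), the orbit visits some open ball of radius $\varepsilon/2$ with lower density $c>0$. Since $V$ is isometric, every set $\{n\ge0:\|V^ny-V^ly\|<\varepsilon\}$, $l\in\mathbf Z$, has lower density at least $c$. These sets are disjoint for $2\varepsilon$-separated points $V^ly$, so there are at most $1/c$ such points. The orbit is thus totally bounded, and hence almost periodic.

Put $x_n=T^nx$, $a_n=V^na$ and $\zeta_n=x_n-a_n$. For $y\in M$, both $\|x_n\|$ and $\|x_n-V^ny\|$ converge, so $\langle\zeta_n,V^ny\rangle$ converges. The limit is zero, because $\zeta_n\rightharpoonup0$ in density and the orbit of $y$ is relatively compact. The convergence is uniform on relatively compact subsets of $M$, in particular on the orbit of $y$. Hence
$$\sup_{l\in\mathbf Z}|\langle\zeta_n,V^ly\rangle|\to0,\quad\forall y\in M.\tag{3.7}$$

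Next, we show that
$$\lim_{n\to\infty}\ \sup_{l\ge0}\frac1n\sum_{k<n}|\langle\zeta_{l+k},h\rangle|=0,\quad\forall h\in H.\tag{3.8}$$
For $h\in E$ this follows from (3.7). For $h\perp E$ we have $\langle\zeta_n,h\rangle=\langle x_n,h\rangle$. Apply Proposition 2.1 with arbitrary starting points $x_{l_j}$. The orbit is bounded, so all the measures involved live on one compact subset of $Z$. By Proposition 2.2(i), each limit is concentrated on $\{w\in M\}$, where $\langle w,h\rangle=0$. This proves (3.8).

By (3.7), as $\min(i,j)\to\infty$,
$$\|x_i-x_j\|^2=\|a_i-a_j\|^2+\|\zeta_i\|^2+\|\zeta_j\|^2-2\langle\zeta_i,\zeta_j\rangle+o(1).$$
Under a common forward shift of $i$ and $j$, the left side does not increase and $\|a_i-a_j\|$ is unchanged. Since $\|\zeta_n\|$ converges, there are numbers $\varepsilon_n\to0$ such that
$$\langle\zeta_i,\zeta_j\rangle\le\langle\zeta_{i+l},\zeta_{j+l}\rangle+\varepsilon_i,\quad\forall j\ge i,\ l\ge0.\tag{3.9}$$
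For the same reason, $\lim_n\langle\zeta_n,\zeta_{n+k}\rangle$ exists for each $k\in\mathbf Z$. These limits form a positive definite sequence. By Herglotz's theorem they equal $\hat\sigma_0(k)$ for a finite nonnegative measure $\sigma_0$. Let $\sigma$ be the part of $\sigma_0$ without atoms.

Now let $\{n_j\}$ be as in (i). After passing to a subsequence, assume that $\zeta_{n_j+k}\rightharpoonup w_k$ for every $k\in\mathbf Z$. It suffices to show that $w_0=0$. For finitely many complex numbers $b_k$, weak lower semicontinuity in the complexification $H_{\mathbf C}$ gives
$$\Big\|\sum_kb_kw_k\Big\|^2\le\lim_j\Big\|\sum_kb_k\zeta_{n_j+k}\Big\|^2=\int\Big|\sum_kb_ke^{ikt}\Big|^2d\sigma_0.$$
So there is a linear operator $L:L^2(\sigma_0)\to H_{\mathbf C}$ with $\|L\|\le1$ and $Le^{ikt}=w_k$.

If $t_0$ is an atom of $\sigma_0$, then
$$L\mathbf 1_{\{t_0\}}=\lim_n\frac1n\sum_{k<n}e^{-ikt_0}w_k.$$
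This limit is zero, since (3.8) implies $\frac1n\sum_{k<n}|\langle w_k,h\rangle|\to0$ for all $h$. Thus $L$ factors through the orthogonal projection onto $L^2(\sigma)$. By the Riesz representation theorem, for each integer $s\ge0$ there is $\chi_s\in L^2(\sigma)$ with $\|\chi_s\|\le\|\zeta_0\|$ and
$$\langle\zeta_s,w_{s-n}\rangle=\int e^{-int}\chi_s\,d\sigma,\quad\forall n\in\mathbf Z.$$

Apply (3.9) to the indices $n$ and $n_j$ with $l=s-n\ge0$, and let $j\to\infty$. We get
$$\langle\zeta_n,w_0\rangle\le\langle\zeta_s,w_{s-n}\rangle+\varepsilon_n.$$
If $\chi$ is a weak cluster point of $\chi_s$ as $s\to\infty$, then
$$\langle\zeta_n,w_0\rangle\le\int e^{-int}\chi\,d\sigma+\varepsilon_n,\quad\forall n\ge0.\tag{3.10}$$
The hypothesis on $\{n_j\}$ says that $e^{-in_jt}\rightharpoonup0$ in $L^2(\sigma)$. Taking $n=n_j$ in (3.10) and passing to the limit gives $\|w_0\|^2\le0$. This proves (i).

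Finally, we prove (ii). For every $k\in\mathbf Z$, dominated convergence gives
$$\frac1n\sum_{j<n}|\hat\sigma(k_j+k)|^2=\iint e^{ik(t-t')}\frac1n\sum_{j<n}e^{ik_j(t-t')}\,d\sigma(t)\,d\sigma(t')\to0,$$
because $\sigma$ has no atoms. By Lemma 2.3 and (i), $\zeta_{k_j}\rightharpoonup0$ along a set of $j$ of density one. Since $\{a_n\}$ is relatively compact, $g(x_{k_j})-g(a_{k_j})\to0$ along the same set.

The sequence $g(a_n)$ is almost periodic, hence a uniform limit of trigonometric polynomials. Its averages along $\{k_j\}$ therefore converge, and so do those of $g(x_n)$. As the orbit is bounded, truncated linear functionals give weak convergence of the means.

Polynomials and primes satisfy the hypothesis of (ii). For irrational $t/(2\pi)$ the limit is zero, by the theorems of Weyl and Vinogradov respectively. For rational $t/(2\pi)$ it exists, by periodicity and by the prime number theorem in arithmetic progressions; see [30]. □

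**Theorem 3.4.** Let $H$ be separable, and let $C,\Theta,\varphi,A,S_1,\dots,S_N,F,f,\mu,\gamma,\tau$ be as in Section 1, with $\gamma\rho\le\tau$. No common solution is assumed. Let $(\alpha_n,\beta_n,r_n,\lambda_{n,1},\dots,\lambda_{n,N})$ be a stationary ergodic sequence with
$$\alpha_n,\beta_n\ge0,\qquad\alpha_n+\beta_n\le1,\qquad0<r_n\le2\delta,\qquad0\le\lambda_{n,i}\le1.$$
Then (1.2) has the form (1.3) with $D=H$, and Theorem 3.1 applies. Moreover:

(i) case (b) occurs if $C$ is bounded and either $f$ has bounded range or $\alpha_n\equiv0$;

(ii) if case (b) occurs and $\beta_n\ge\beta$ for a constant $\beta\in(0,1)$, then Theorem 3.2 applies.

**Proof.** By Lemma 2.4, $u_n=J_{r_n}(x_n-r_nAx_n)$. Since $r_n\le2\delta$, the mapping $B_n=W_nJ_{r_n}(I-r_nA)$ is nonexpansive. We have $x_{n+1}=T_nx_n$, where
$$T_n=\beta_nI+\alpha_n\gamma f+(1-\beta_n-\alpha_n)B_n+\alpha_n(I-\mu F)B_n.\tag{3.11}$$
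The mapping $I-\mu F$ has Lipschitz constant at most $\sqrt{1-2\mu\eta+\mu^2\kappa^2}=1-\tau$. Hence $T_n-\beta_nI$ has Lipschitz constant at most
$$1-\beta_n-\alpha_n(\tau-\gamma\rho)\le1-\beta_n.$$
So $T_n$ is nonexpansive, and the sequence is uniformly averaged if $\beta_n\ge\beta$.

By Lemma 2.4, for fixed $x$ the point $T_nx$ depends continuously on the $n$th parameter vector. Thus $\{T_n\}$ is a stationary ergodic sequence in $\mathcal N$. This proves the first assertion and (ii).

Under the hypotheses of (i), the ranges of all $B_n$ lie in one bounded set. By (3.11) and $\alpha_n\le1-\beta_n$, there is a constant $c$ with
$$\|T_nx\|\le\beta_n\|x\|+(1-\beta_n)c.$$
Every orbit is then bounded, which excludes case (a). □
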